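# Minimax estimation of parametric functions for discrete families: conditions for two-point least favourable priors on intervals of any length

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For monotone likelihood ratio families whose distribution functions are convex in the estimand, and under mild regularity conditions, we show that a two-point prior is least favourable for squared error loss on every compact interval, whatever its length. The result applies to all power series distributions as soon as the zero count probability is a concave function of the estimand. When it is instead smooth and strictly convex, and the boundary prior studied by Jafari Jozani and Marchand fails, the number of support points needed is unbounded over power series families. For the odds of a non-zero count in Poisson and Binomial models with θ ∈ [0, m], two points are nevertheless enough again for all sufficiently large m. Illustrations include explicit minimax estimators of zero count probabilities, such as $e^{-2\theta}$ from one Poisson count, and of a Binomial variance from at most three trials.

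*Keywords:* Minimax estimation, least favourable prior, restricted parameter space, monotone likelihood ratio, power series distributions, zero count probability, odds-ratio.

*MSC:* 62C20; 62C10; 62F10; 62F30

## 1 Introduction

Most explicit minimax estimators of a bounded parameter require the parameter space to be small (see the review by Marchand and Strawderman, 2004). Jafari Jozani and Marchand (2007) obtained results of this kind for a monotone parametric function $\gamma(\theta)$, $\theta\in[0,m]$, and for counts $\mathbf X=(X_1,\dots,X_n)$ which vanish almost surely at $\theta=0$. Their conditions bear on the zero count probability $G(n,\theta)=P_\theta(\mathbf X=\mathbf 0)$, written as a function of the estimand:
$$g(z)=G(n,\gamma^{-1}(z)).$$
When the first three derivatives of $g$ alternate in sign, with $g$ decreasing and convex, a prior on $\{0,m\}$ is least favourable for small enough $m$.

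Since $\gamma$ is free in this framework, one may try to restrict $\gamma$ instead of $m$. We ask:

**(A)** for which parametric functions is a two-point prior least favourable, however long the interval?

**(B)** when $g$ is convex, how many support points can be needed once the boundary prior has failed?

The loss is $(\delta-\gamma(\theta))^2$ throughout. By Lemma 2 of Jafari Jozani and Marchand (2007), each minimax $\delta$ below also yields a minimax estimator $\gamma^{-1}(\delta)$ of $\theta$ under their $\gamma$-loss.

Earlier work on two-point priors is mainly of two types. **(i)** Exact results hold on short intervals (e.g., Casella and Strawderman, 1981; DasGupta, 1985; Marchand and MacGibbon, 2000; Marchand and Parsian, 2006). **(ii)** For linear functionals on convex parameter sets of any size, the hardest two-point subproblem gives the minimax risk up to constant factors (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). On long intervals, least favourable priors are usually approximated numerically (e.g., Dytso et al., 2022; Montiel Olea and Zubova, 2026). We know of no earlier general condition under which the two-point bound is exact regardless of the length of the interval.

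Theorem 1 gives such a condition. Apart from continuity and positivity of the densities, it requires a monotone likelihood ratio and distribution functions that are convex in the estimand. This pair of assumptions is familiar in contract theory, where it justifies a first-order approach (Rogerson, 1985, following Mirrlees). Theorem 2 shows that, for power series distributions, it is enough that $g$ be *concave*. Among powers of the zero count probability, this identifies exactly those for which (A) holds in every power series family (Example 1).

Regarding (B), Theorem 3 shows that, for smooth and strictly convex $g$, there is no bound valid across power series families. For the Poisson and Binomial odds, however, Theorem 4 shows that two points suffice again when $m$ is large. Applications are collected in Section 3, and two longer proofs are deferred to the Appendix.

## 2 Definitions and main results

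We index the model by the estimand $z\in[a,b]$ and write $R(z,\delta)=E_z(\delta-z)^2$. A prior is least favourable if it maximizes the Bayes risk.

**Definition 1** *A family $\{P_z: z\in[a,b]\}$ is* ordered *if it has a real sufficient statistic $T$ whose densities $p_z(t)$, $t\in\mathcal T$, with respect to a σ-finite measure, are continuous in $z$, positive for $a<z<b$, and satisfy*
$$p_z(t)\,p_{z'}(t')\ge p_z(t')\,p_{z'}(t)\qquad (z<z',\ t<t').\tag{1}$$
*The class $\mathcal D$ consists of the ordered families for which $P_z(T\le t)$ is convex in $z$ for every $t$.*

For an ordered family, let
$$V(c)=\inf_\delta\max\{R(c,\delta),R(b,\delta)\},\qquad V^*=\max_{a\le c\le b}V(c).$$
By Scheffé's lemma, the risk functions of $[a,b]$-valued estimators are equicontinuous, so $V$ is continuous. Also $V(b)=0$, and the minimax risk is at least $V^*$.

Suppose that $c<b$ and that $P_c$ and $P_b$ are not mutually singular. This is so for all $c\in(a,b)$, and whenever $V(c)>0$. Then $p_c+p_b>0$ on $\mathcal T$, even for $c=a$: by (1), $\{p_a>0\}$ is a lower set and $\{p_b>0\}$ is an upper set, and the two sets meet. For the prior with mass $\pi\in(0,1)$ at $c$ and $1-\pi$ at $b$, the posterior probability of $b$ is
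$$W=\frac{(1-\pi)p_b(T)}{\pi p_c(T)+(1-\pi)p_b(T)},$$
a nondecreasing function of $T$. We first record some standard facts. The last bound in (c) is a simple case of the inequality of Brown and Low (1996).

**Lemma 1** *(a) Exactly one $\pi$ satisfies $E_cW^2=E_b(1-W)^2$. Call this common value $v$, the prior $\pi_c$, and its Bayes estimator $\delta_c=c+(b-c)W$. Then $\pi_c$ has Bayes risk $V(c)=(b-c)^2v>0$, and $R(z,\delta_c)$ is continuous in $c$.*

*(b) For this prior, $E_cW=v/\pi$ and $\sqrt v\le\pi\le1-\sqrt v$.*

*(c) We have $2\sqrt v\ge\int\sqrt{p_cp_b}$. If $p_c\le\xi^2p_b$ with $\xi>0$, then $\sqrt v\ge1/(1+\xi)$.*

**Proof.** (a) The difference $E_cW^2-E_b(1-W)^2$ is continuous in $(c,\pi)$. It decreases strictly in $\pi$, from $P_c(p_b>0)>0$ to $-P_b(p_c>0)<0$. Its root is therefore unique and continuous in $c$, and bounded convergence gives the continuity of $R(z,\delta_c)$. Being an equalizer Bayes rule, $\delta_c$ is minimax on $\{c,b\}$.

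(b) The marginal expectation of $W(1-W)$ equals each of $v$, $\pi E_cW$ and $(1-\pi)E_b(1-W)$. Now use $(E_cW)^2\le v$ and $(E_b(1-W))^2\le v$.

(c) Apply the Cauchy–Schwarz inequality to $\int W\sqrt{p_cp_b}$ and to $\int(1-W)\sqrt{p_cp_b}$, and add. For the second bound, $1\le(E_cW^2)^{1/2}+(E_c(1-W)^2)^{1/2}\le(1+\xi)\sqrt v$. ∎

From now on, $W$, $\pi$ and $v$ refer to $\pi_c$.

**Definition 2** *A point $c$ with $V(c)>0$ is* one-sided *if $R(z,\delta_c)\le V(c)$ holds throughout at least one of the intervals $[a,c]$ and $[c,b]$.*

**Lemma 2** *For an ordered family, suppose there is $V_0\in[0,V^*)$ such that every $c$ with $V(c)>V_0$ is one-sided. Then the minimax risk is $V^*$. For any maximizer $c^*$ of $V$, the prior $\pi_{c^*}$ is least favourable and $\delta_{c^*}$ is the unique minimax estimator, up to null sets.*

**Proof.** Fix $V_1\in(V_0,V^*)$, and let $[c_1,c_2]$ be the component of $\{V\ge V_1\}$ containing $c^*$. Let $F_-$ and $F_+$ be the sets of $c\in[c_1,c_2]$ for which the inequality of Definition 2 holds on $[a,c]$ and on $[c,b]$ respectively. These sets are closed by Lemma 1(a), and they cover $[c_1,c_2]$.

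If $V(c)=V_1$, then $R(b,\delta_c)<V(c^*)$, so the definition of $V(c^*)$ forces $R(c^*,\delta_c)>V(c)$. Since $V(b)=0$, we have $V(c_2)=V_1$, and hence $c_2\notin F_-$ and $c_2\in F_+$. At the other end, either $c_1=a$, which belongs to $F_-$ trivially, or $V(c_1)=V_1$ and $c_1\notin F_+$. In both cases $c_1\in F_-$.

By connectedness, some $c$ belongs to $F_-\cap F_+$. Then $\delta_c$ has maximum risk $V(c)\le V^*$, so the minimax risk is $V^*$ and is attained. Every minimax estimator is then Bayes for $\pi_{c^*}$, whose marginal distribution dominates the family, and so coincides with $\delta_{c^*}$. ∎

One-sidedness will be checked through the functions $B(z)=E_zW^2$ and $D(z)=E_z(1-W)^2$, which satisfy $B(c)=D(b)=v$.

**Lemma 3** *With $u=(z-c)/(b-c)$ and $z\ne c,b$, we have*
$$\frac{R(z,\delta_c)-V(c)}{(b-c)^2}=u(1-u)\,Q(z),\qquad Q(z)=\frac{B(z)-B(c)}{u}+\frac{D(z)-D(b)}{1-u}-1.\tag{2}$$
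*If $B$ is concave and $D$ is convex on an interval containing $[c,b]$, then $Q$ is nonincreasing on that interval. If the interval is $[a,b]$, then $c$ is one-sided.*

**Proof.** Taking expectations in $(W-u)^2=(1-u)W^2+u(1-W)^2-u(1-u)$ gives (2). Up to the factor $b-c$, the first term of $Q$ is a chord slope of $B$ and the second is minus a chord slope of $D$. Both are therefore nonincreasing.

If $Q\le0$ on $(c,b)$, the risk is at most $V(c)$ on $[c,b]$. Otherwise $Q>0$ on $[a,c)$, where $u(1-u)<0$, and the risk is at most $V(c)$ on $[a,c]$. ∎

**Theorem 1** *For a family in $\mathcal D$, let $c^*$ be the largest maximizer of $V$.*

*(a) The prior $\pi_{c^*}$ on $\{c^*,b\}$ is least favourable, $\delta_{c^*}$ is the unique minimax estimator, and the minimax risk is $V^*$.*

*(b) If the parameter space is reduced to $[a',b]$, with $a\le a'<b$, the prior $\pi_{\max(a',c^*)}$ is least favourable.*

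**Proof.** (a) Let $\phi$ be nondecreasing with values in $[0,1]$. Each set $\{\phi>y\}$ is an upper set, so its probability is concave in $z$. Hence $E_z\phi(T)=\int_0^1P_z(\phi(T)>y)\,dy$ is concave. Taking $\phi(T)=W^2$ and $\phi(T)=1-(1-W)^2$ shows that $B$ is concave and $D$ is convex. Lemmas 3 and 2 now apply, with $V_0=0$.

(b) The case $a'\le c^*$ follows from (a). For $a'>c^*$, apply (a) on $[a',b]$ to obtain a least favourable prior $\pi_c$, and suppose that $c>a'$. Then $R(a',\delta_c)\le V(c)$ gives $Q(a')\ge0$, so $Q\ge0$ on $[a,a']$. Thus $R(z,\delta_c)\le V(c)$ on all of $[a,b]$, and $V(c)=V^*$. This contradicts $c>c^*$. ∎

A lower bound on $z$ is thus of no help until it passes $c^*$, and from there on the boundary prior is least favourable.

We now turn to power series distributions, for which $P_\theta(X_1=j)\propto\omega_j\theta^j$, $j\ge0$, with $\omega_0=1$, $\omega_j\ge0$, and $\omega_j>0$ for some $j\ge1$. For a sample of size $n$, the sum $S$ is sufficient and again has such a distribution, with $P_\theta(S=0)=G(n,\theta)$. The next lemma reduces all the convexity conditions of Definition 1 to a single one.

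**Lemma 4** *For a power series distribution and any $x\ge0$, $P_\theta(S\le x)$ is a nondecreasing concave function of $G=P_\theta(S=0)$.*

**Proof.** Let $\omega_j$, $\mu$ and $\sigma^2$ denote the coefficients, mean and variance of $S$, and take $\theta>0$. We have $\theta\frac{d}{d\theta}P_\theta(S=j)=(j-\mu)P_\theta(S=j)$ and $\theta\frac{d\mu}{d\theta}=\sigma^2$. Therefore
$$K(\theta):=\frac{dP_\theta(S\le x)}{dG}=\sum_{j\le x}\Big(1-\frac j\mu\Big)\omega_j\theta^j,\qquad \theta K'(\theta)=\sum_{j\le x}\frac j\mu\Big(\frac{E_\theta S^2}{\mu}-j\Big)\omega_j\theta^j .$$
Each sum vanishes when extended over all $j$, and its terms change sign once, from positive to negative. Both partial sums are thus nonnegative. Since $G$ decreases in $\theta$, the slope $K$ is nonnegative and nonincreasing in $G$. Continuity takes care of $\theta=0$. ∎

**Theorem 2** *Let $X_1,\dots,X_n$ be a sample from a power series distribution with $\theta\in[l,m]$, where $0\le l<m$ and $m$ is less than the radius of convergence. Let $\gamma$ be continuous and strictly monotone. If $g(z)=G(n,\gamma^{-1}(z))$ is concave, then a two-point prior on $\{l,\theta^*\}$, for some $\theta^*\in(l,m]$, is least favourable for estimating $\gamma(\theta)$. Its Bayes estimator is the unique minimax estimator.*

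**Proof.** Changing the sign of $\gamma$ preserves the concavity of $g$, so assume that $\gamma$ decreases. The family is then ordered, with $T=-S$ and $b=\gamma(l)$. By Lemma 4, $P(S\le x)$ is a nondecreasing concave function of $g(z)$, and is therefore concave in $z$. The family belongs to $\mathcal D$, and Theorem 1 applies. ∎

For $l=0$ the solution is explicit, and neither independence nor the power series form is needed. It is the estimator of Jafari Jozani and Marchand (2007, Lemma 4), with $m$ replaced by $\theta^*$.

**Corollary 1** *Let $\mathbf X$ be any vector of counts for which $G(n,\theta)$ is continuous, positive and strictly decreasing on $[0,m]$, with $G(n,0)=1$. Let $\gamma$ be continuous and strictly monotone, with $g$ concave. Let $\theta^*$ maximize*
$$H(\theta)=|\gamma(\theta)-\gamma(0)|\,\frac{\sqrt{G(n,\theta)}}{1+\sqrt{G(n,\theta)}}$$
*over $[0,m]$, and set $s=\sqrt{G(n,\theta^*)}$. Then the minimax risk is $H(\theta^*)^2$, and it is attained by*
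$$\delta(\mathbf 0)=\frac{\gamma(0)+s\,\gamma(\theta^*)}{1+s},\qquad \delta(\mathbf x)=\gamma(\theta^*)\quad\text{for }\mathbf x\ne\mathbf 0.\tag{3}$$

**Proof.** Take $\gamma$ decreasing. The model in which only the indicator of $\{\mathbf X=\mathbf 0\}$ is observed belongs to $\mathcal D$. For $c=\gamma(\theta)$, we find $W=1/(1+\sqrt{G(n,\theta)})$ on this event and $W=0$ off it, so that $V(c)=H(\theta)^2$. By Theorem 1 and Lemma 2, (3) has maximum risk $H(\theta^*)^2$. Under a prior on $\{0,\theta^*\}$, the posterior depends on $\mathbf X$ only through the indicator. Hence (3) is also Bayes in the full model, with Bayes risk $H(\theta^*)^2$. ∎

The convex case behaves quite differently. Let $\gamma$ increase from $0$ to $M=\gamma(m)$. The equalizer Bayes rule for the boundary prior equals $d^*=M\sqrt{g(M)}/(1+\sqrt{g(M)})$ at $\mathbf 0$, and $M$ elsewhere. Its risk,
$$R^*(z)=g(z)(d^*-z)^2+(1-g(z))(M-z)^2,$$
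depends on the model only through $g$. If $R^*\le(d^*)^2$ on $[0,M]$, the boundary prior is least favourable in every model having this $g$. Otherwise, $g$ places no bound at all on the number of support points.

**Theorem 3** *Let $g:[0,M]\to(0,1]$ be strictly convex and continuously differentiable, with $g'<0$ and $g(0)=1$. Suppose that $\max R^*>(d^*)^2$, as is the case whenever $g(M)<1/4$. Then, for every $N$, there exist a finitely supported power series family with $\theta\in[0,1]$ and an increasing $\gamma$ onto $[0,M]$ such that $G(1,\gamma^{-1}(z))=g(z)$ and, for one observation, no prior with at most $N$ support points is least favourable.*

For $g$ in the class of Jafari Jozani and Marchand (2007), their Lemma 5 shows that $\max R^*>(d^*)^2$ as soon as $M$ exceeds their threshold $c_0$.

The families in Theorem 3 are specially constructed. In two classical families, the parametric functions of their Examples 3 and 7 admit two-point solutions far beyond that threshold.

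**Theorem 4** *For a sample of size $n$, a two-point prior with one support point at $m$ is least favourable in each of the following cases:*

*(a) Poisson$(\theta)$, $\gamma(\theta)=e^{\alpha\theta}-1$ with $\alpha\ge2n$, and $\theta\in[l,m]$ for any $0\le l<m$;*

*(b) Poisson$(\theta)$, $\gamma(\theta)=e^{\alpha\theta}-1$ with $\alpha>0$, and $\theta\in[0,m]$ with $m\ge3/\alpha+12n/\alpha^2$;*

*(c) Bernoulli$(\theta)$, $\gamma(\theta)=\theta/(1-\theta)$, and $\theta\in[0,m]$ with $1-\frac1{100n}\le m<1$.*

Theorems 3 and 4 are proved in the Appendix. We do not claim that the constants in Theorem 4 are optimal.

## 3 Applications

**Example 1** *(zero count probabilities)*

Let $\gamma(\theta)=G(n,\theta)^\kappa$ with $\kappa\ne0$. For independent observations and $\kappa=k/n$, this is the probability that $k$ further counts are all zero.

If $\kappa\ge1$, then $g(z)=z^{1/\kappa}$ is concave and Theorem 2 applies. If $\kappa<1$, the equivalent estimand $|G^\kappa-1|$ has $g(z)=(1-z)^{1/\kappa}$ for $\kappa>0$, and $g(z)=(1+z)^{1/\kappa}$ for $\kappa<0$. Both are strictly convex, and Theorem 3 applies once $g(M)<1/4$. Hence *a two-point prior is least favourable for $G^\kappa$ in every power series family and on every compact interval if and only if $\kappa\ge1$. For every other $\kappa\neq0$, no fixed number of points suffices.*

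For $\kappa\ge1$ and $\theta\in[0,m]$, we have $H=(1-s^{2\kappa})s/(1+s)$ as a function of $s=\sqrt{G(n,\theta)}$. This function increases up to the unique positive root $s_\kappa$ of
$$(2\kappa+1)s^{2\kappa}+2\kappa s^{2\kappa+1}=1,$$
and then decreases. With $s=\max\{s_\kappa,\sqrt{G(n,m)}\}$, a minimax estimator is therefore
$$\delta(\mathbf 0)=\frac{1+s^{2\kappa+1}}{1+s},\qquad\delta(\mathbf x)=s^{2\kappa}\quad\text{for }\mathbf x\ne\mathbf 0.$$
Once $G(n,m)\le s_\kappa^2$, it no longer depends on $m$, so it is also minimax without any constraint. For $\kappa=1$, we recover the values $3/4$ and $1/4$ of Hodges and Lehmann (1950) for one Bernoulli trial.

For $\kappa=2$ and one Poisson count $X$, the estimand is $e^{-2\theta}$, well known for having $(-1)^X$ as its only unbiased estimator. Here $s_2\approx0.6058$. The unique minimax estimator over $\theta\in[0,\infty)$ is approximately $0.674$ if $X=0$ and $0.135$ otherwise. The minimax risk is approximately $0.107$, and a least favourable prior is supported on $0$ and $\theta^*\approx1.002$.

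**Example 2** *(Binomial variance)*

Consider $\gamma(\theta)=\theta(1-\theta)$ for $n$ Bernoulli$(\theta)$ trials, with $\theta\le m\le1/2$. Jafari Jozani and Marchand (2007, Example 5) treat $n\ge4$ with $m$ small. The second derivative of $g(z)=\big(\frac12+\sqrt{1/4-z}\big)^n$ has the sign of $(n-2)\sqrt{1/4-z}-\frac12$. So $g$ is concave on $[0,1/4]$ precisely in the remaining cases $n\le3$, and Theorem 2 then covers every subinterval of $[0,1/2]$.

On $[0,m]$, the minimax estimator is (3) with $\theta^*=\min(m,\theta_n)$. Here $\theta_n$, the point where $H'$ changes sign, is the root in $(0,1/2)$ of
$$2(1-2\theta)\{1+(1-\theta)^{n/2}\}=n\theta.$$
We find $\theta_1=7/16$, $\theta_2=(3-\sqrt5)/2$ and $\theta_3\approx0.336$.

**Example 3** *(intervals without a degenerate endpoint)*

For a Negative Binomial$(r,p)$ sample, $G=p^{nr}$. Theorem 2 thus applies to $p^k$, $k\ge nr$, on any $[p_0,p_1]\subset(0,1]$. This includes the success probability of one geometric observation. By counting failures, it also applies to $p^k$, $k\ge n$, in a Binomial$(n,p)$ model.

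Theorem 1 does not require discreteness. For one exponential observation $X$ with rate $z\in[a,b]$, $a>0$, take $T=-X$. Since $P_z(T\le -x)=e^{-zx}$ is convex in $z$, a two-point prior is least favourable for the rate on every such interval.

**Example 4** *(odds of a non-zero count)*

Consider $P_\theta(X_1>0)/P_\theta(X_1=0)$, $\theta\in[0,m]$, for a Poisson or Bernoulli sample. Two points suffice for small $m$, by Example 3 of Jafari Jozani and Marchand (2007). By Theorem 4, they suffice again for $m\ge12n+3$ in the Poisson case, and for $m\ge1-1/(100n)$ in the Bernoulli case.

They do not suffice for $m=1/2$ and large $n$. Indeed, the minimax risk $r_n$ tends to $0$, while Lemma 1(c), applied to $m-n^{-1/2}$ and $m$, gives $r_n\ge C/n$ for some $C>0$. If a two-point prior were least favourable, its Bayes estimator would be minimax, by the minimax theorem recalled in Section 4.1. This estimator takes values between the two support points, which must therefore lie within $\sqrt{r_n}$ of $\gamma(0)$ and $\gamma(m)$. The Bayes risk would then be exponentially small in $n$, a contradiction.

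For large $n$, the number of support points needed is thus *not monotone* in $m$: it is two, then more than two, then two again. We do not determine the minimax estimator in the intermediate range.

## 4 Appendix

### 4.1 Proof of Theorem 3

If $g(M)<1/4$, then at the point where $g(z)=1/2$ we have $R^*(z)\ge(M-d^*)^2/4=(d^*)^2/(4g(M))>(d^*)^2$. This justifies the sufficient condition in the statement.

We use the following form of the minimax theorem. In a dominated model with an estimand in $[a,b]$, a minimax estimator exists, and its maximum risk is the supremum of the Bayes risks. This follows from Fan (1953, Theorem 2), since the $[a,b]$-valued estimators form a weakly compact convex set, and the average risk is convex and lower semicontinuous in the estimator and linear in the prior. Consequently, a minimax estimator is Bayes for each least favourable prior, and its risk is maximal at each atom of that prior.

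Put $\bar y=1/g(M)$ and $h(y)=g^{-1}(1/y)$ for $y\in[1,\bar y]$. Then $h$ is continuously differentiable, with $h'>0$.

**(i) A uniform model.** Consider estimating $h(y)$ from $U\sim\text{Uniform}(0,y)$, $y\in[1,\bar y]$. We show that no finitely supported prior is least favourable.

Suppose that one is, with atoms $y_1<\dots<y_k$. Then $k\ge2$, because a point mass has zero Bayes risk. Set $y_0=0$. A minimax $\delta$ equals, almost everywhere on $(y_{i-1},y_i)$, the posterior mean $d_i$ of $h$ over the atoms $y_i,\dots,y_k$. Hence
$$h(y_i)<d_i<d_{i+1}\quad(i<k),\qquad d_k=h(y_k).$$
The risk is $R(y)=y^{-1}\int_0^y(\delta(t)-h(y))^2dt$. If $i<k$ and $y_i>1$, its right derivative at $y_i$ exceeds its left derivative by
$$\frac{(d_{i+1}-h(y_i))^2-(d_i-h(y_i))^2}{y_i}>0,$$
which is impossible at an interior maximum. So $k=2$ and $y_1=1$.

If $y_2=\bar y$, equality of the risks at the two atoms gives $d_1=d^*$, and then $R(y)=R^*(h(y))$. This contradicts $\max R^*>(d^*)^2$.

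If $y_2<\bar y$, let $\tilde R(y)=y^{-1}\{(d_1-h(y))^2+(y_2-1)(d_2-h(y))^2\}$. For $y\ge y_2$ we have $\tilde R(y)\le R(y)\le R(y_2)=\tilde R(y_2)$, so $\tilde R'(y_2)\le0$. For $y\le y_2$ we have $R(y)=\tilde R(y)+O((y_2-y)^3)$. The left derivative of $R$ at $y_2$ is thus nonpositive.

On the other hand, identity (2) is algebraic, and it holds on $[0,d_2]$ with $c=0$, $b=d_2$ and $W=\delta/d_2$. With $w=d_1/d_2\in(0,1)$, the function $B=1-(1-w^2)g$ is strictly concave and $D=(1-w)^2g$ is convex. So $Q$ is strictly decreasing on $(0,d_2)$. It is also nonpositive there, and hence $Q(d_2-)<0$. By (2), the left derivative of $R$ at $y_2$ is positive, a contradiction.

**(ii) Approximation by power series families.** For $J\ge1$, let $\eta=(\bar y-1)/J$, and let $X$ have the power series distribution generated by
$$f(\theta)=1+\eta\sum_{j=1}^J\theta^{2^j},\qquad\theta\in[0,1].$$
Index the family by $y=f(\theta)\in[1,\bar y]$ and take $\gamma=h\circ f$. Then $P_\theta(X=0)=1/y=g(\gamma(\theta))$, as required.

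Replace $X=0$ by a uniform variable on $(0,1]$, and $X=2^j$ by a uniform variable on $I_j=(1+(j-1)\eta,\,1+j\eta]$. This leaves all Bayes risks unchanged. The new variable has density $q/y$, where $q=1$ on $(0,1]$ and $q=x_j:=\theta^{2^j}$ on $I_j$.

If $x_j\le1/2$, then $x_{j+1}\le x_j/2$. If $x_j>1/2$, then $1-x_j\le\frac23(1-x_{j+1})$. Summing two geometric series gives $\sum_j\min(x_j,1-x_j)\le5/2$. With $y'=1+\eta\,\#\{j:x_j>1/2\}$, this means that $\int|q-1_{(0,y']}|\le5\eta/2$. Since $\int q=y$, we also have $|y-y'|\le5\eta/2$. The density $q/y$ is therefore within $5\eta$ of the Uniform$(0,y)$ density in $L^1$. It follows that the Bayes risks of any prior on $[1,\bar y]$ in the two models differ by at most $5\eta M^2$.

Suppose that, for every $J$, there were a least favourable prior with at most $N$ atoms. A subsequence would converge weakly to a prior with at most $N$ atoms. In the uniform model, the Bayes risk is an infimum of weakly continuous functions of the prior, and so is upper semicontinuous. The limit prior would thus be least favourable in that model, contradicting (i). ∎

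### 4.2 Proof of Theorem 4

Let $\lambda=-\log P_\theta(X_1=0)$. After adding $1$ to $\gamma$, the estimand is $z=e^{\alpha\lambda}$, with $\alpha=1$ in the Bernoulli case. The family is ordered with $T=S$, and $b$ corresponds to $\theta=m$.

We verify the hypothesis of Lemma 2. The point $c=a$ is trivially one-sided, so let $a<c<b$, and let $\theta_c$ be the corresponding value of $\theta$. On $\{S=j\}$, $W$ equals $W_j=k\rho^j/(1+k\rho^j)$ for some $k>0$ and $\rho>1$. Set $\Delta_j=W_{j+1}^2-W_j^2$.

For bounded $\psi$, we have
$$\frac{d}{d\lambda}E\,\psi(S)=E\big[r(S)\{\psi(S+1)-\psi(S)\}\big],\tag{4}$$
where $r(j)=n$ in the Poisson case and $r(j)=n-j$ in the Bernoulli case. With primes denoting derivatives in $z$, we claim that
$$\frac{zB'(z)}{B(z)}\quad\text{and}\quad-\frac{D'(z)}{B'(z)}\quad\text{are positive and nonincreasing in }z.\tag{5}$$
By (4), the first ratio is the mean of $\alpha^{-1}r(j)(W_{j+1}^2/W_j^2-1)$ under weights proportional to $p_z(j)W_j^2$. The second is the mean of $2/(W_j+W_{j+1})-1$ under weights proportional to $p_z(j)r(j)\Delta_j$. Both sequences are nonincreasing in $j$, because $W_j$ increases and $W_{j+1}/W_j=\rho/(1+(\rho-1)W_j)>1$. Both sets of weights have monotone likelihood ratio in $z$, which proves (5).

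**Lemma 5** *Let $\xi\ge1$ satisfy $\sqrt v\ge1/(1+\xi)$. Then $c$ is one-sided whenever*
$$\frac{b-c}{c}\ge(1+\xi)\max\Big(3,\ \xi+\frac2\xi\Big).\tag{6}$$

**Proof.** By Lemma 1(b), $\pi$ lies between $1/(1+\xi)$ and $\xi/(1+\xi)$. On this interval, the maximum of the convex function $2/\pi+\pi(1+\xi)^2$ is the right side of (6). With $\zeta=c/(b-c)$ and $\epsilon=2\zeta/\pi$, we obtain $1/\zeta\ge2/\pi+\pi/v$, that is,
$$1-\epsilon\ge\zeta\pi/v>0.\tag{7}$$
Let $\beta=cB'(c)/v$.

Suppose first that $\beta\le\epsilon$. By (5), $zB'/B<1$ on $[c,b]$, so $B(z)/z$ decreases there. Then $B'=(zB'/B)(B/z)$ decreases, and by (5) so does $-D'$. Lemma 3 shows that $Q$ is nonincreasing on $(c,b)$. Moreover,
$$Q(c+)=(b-c)B'(c)-2E_cW=\frac v\zeta(\beta-\epsilon)\le0.$$
The risk is therefore at most $V(c)$ on $[c,b]$.

Suppose next that $\beta>\epsilon$, and take $z=c(1-t)\in[a,c]$, so that $u=-\zeta t$. By (5) and the binomial series,
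$$B(z)\le v(1-t)^\epsilon\le v\big\{1-\epsilon t-\tfrac12\epsilon(1-\epsilon)t^2\big\}.$$
Since $E_zW\le E_cW=v/\pi$, it follows that
$$E_z(W-u)^2=B(z)+2\zeta t\,E_zW+\zeta^2t^2\le v-t^2\big\{\tfrac12v\epsilon(1-\epsilon)-\zeta^2\big\}.$$
The last bracket is nonnegative by (7), so the risk is at most $V(c)$ on $[a,c]$. ∎

**Parts (b) and (c).** Suppose that $V(c)>(3b/7)^2$, and define $\xi$ by $\sqrt v=1/(1+\xi)$. Then $\xi\ge1$ by Lemma 1(b), and $b-c>3(1+\xi)b/7$. This gives $\xi<4/3$ and $c<b/7$. Hence $(b-c)/c>3(1+\xi)$ and $\xi+2/\xi\le3$, so (6) holds.

By Lemma 2, it remains to show that $V^*>(3b/7)^2$. By Lemma 1(c), it is enough to find one $c$ with
$$\Big(1-\frac cb\Big)\sum_j\sqrt{p_c(j)p_b(j)}>\frac67.\tag{8}$$

For (b), take $\theta_c=m-3/\alpha\ge12n/\alpha^2$. The sum in (8) is
$$\exp\Big\{-\frac n2\big(\sqrt m-\sqrt{\theta_c}\big)^2\Big\}\ge\exp\Big\{-\frac{9n}{8\alpha^2\theta_c}\Big\}\ge\frac{29}{32}.$$
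Since $1-c/b=1-e^{-3}>0.95$, (8) holds.

For (c), take $1-\theta_c=14(1-m)$, so that $1-c/b=13/14$. Write $\sqrt{\theta_c}=\cos\varphi_0$ and $\sqrt m=\cos\varphi_1$, with $0<\varphi_1<\varphi_0<\pi/2$. The sum in (8) is
$$\cos^n(\varphi_0-\varphi_1)\ge\theta_c^{n/2}\ge\sqrt{1-14n(1-m)}\ge\sqrt{0.86}>\frac{12}{13},$$
and (8) holds again.

**Part (a).** We show that every $c$ is one-sided. Let $\xi=e^{n(m-\theta_c)/2}$. Then $p_c\le\xi^2p_b$, so $\sqrt v\ge1/(1+\xi)$. Also $b/c\ge\xi^4$, because $\alpha\ge2n$.

If $\xi\ge7/4$, then $(\xi-1)(\xi^2+1)\ge\max(3,\xi+2/\xi)$, so (6) holds and Lemma 5 applies.

If $\xi<7/4$, Lemma 1(b) gives $k=\xi^{-2}(1-\pi)/\pi\ge\xi^{-3}>1/6$. For any $j\ge0$, put $K=k\rho^j>1/6$. Both ratios below decrease in $K$, so
$$\frac{W_{j+2}-W_{j+1}}{W_{j+1}-W_j}=\frac{\rho(1+K)}{1+K\rho^2}\le\frac{7\rho}{6+\rho^2}\le\frac32,\qquad\frac{W_{j+2}}{W_{j+1}}=\frac{\rho(1+K\rho)}{1+K\rho^2}\le\frac{\rho(6+\rho)}{6+\rho^2}\le\frac{11}6.$$
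The final bounds hold because $3\rho^2-14\rho+18$ and $5\rho^2-36\rho+66$ have negative discriminants.

Writing $W_{j+2}=(1+\tau)W_{j+1}$, we thus have $0<\tau\le5/6$ and $W_j\le(1-2\tau/3)W_{j+1}$. Therefore
$$3\Delta_j-\Delta_{j+1}\ge W_{j+1}^2\,\tau\Big(2-\frac{7\tau}3\Big)\ge0.$$
Two applications of (4) now give
$$\frac{d^2B}{d\theta^2}=n^2E(\Delta_{S+1}-\Delta_S)\le2n\frac{dB}{d\theta}\le\alpha\frac{dB}{d\theta},$$
which says that $B$ is concave in $z=e^{\alpha\theta}$. By (5), $D$ is then convex, and $c$ is one-sided by Lemma 3. Lemma 2, with $V_0=0$, completes the proof. ∎
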